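# The Price of Pairwise Registration: First-Order Covariance Bounds for Multi-Scan Alignment

Claude

*Autonomous unpublished manuscript*

| Visibility | Joint pairwise registration | Best synchronization method |
|---|---|---|
| Arbitrary | exactly $(m+2)^2/(8m)$ | exactly $(m+2)^2/(8m)$ |
| Sequential | exactly $(m+2)^2/(8m)$ | at most $16$ |
| Terrain, rectangles of aspect ratio $\le R$ | $\Theta(m)$ | $O(R^2)$ |
| Terrain, crossing strips | $\Theta(m)$ | $\Theta(\log N)$ |
| Terrain, convex footprints | $\Theta(m)$ | $\Omega(\log N)$ and $O(\log^2N)$ |

Table 1. Worst-case ratio of first-order pose covariance to that of simultaneous registration and reconstruction. There are at most $N$ scans, and at most $m$ of them see any one point. Terrains are polynomial height fields, and constants depend on the degree and on bounds for the sampling density.

Many reconstruction pipelines register scans in pairs and then synchronize the relative poses. Others fit all poses and the surface at once. We determine how much accuracy the first approach must lose. Our setting is the linearized point-to-plane model with exact correspondences and independent Gaussian noise of equal variance, and each pair is registered by unweighted least squares. If at most $m$ scans see any point, the pose covariance grows by a factor of at most $(m+2)^2/(8m)$, and there are scenes in which no synchronization method does better. The loss can be much smaller when visibility is structured. If each point is seen by consecutive scans, a reweighted pose graph loses a factor of at most 16 on every surface. For $N$ crossing strips over a polynomial terrain with bounded sampling density, the worst-case loss of the best method is $\Theta(\log N)$. The lower bound comes from a Besicovitch set.

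CCS Concepts: • **Computing methodologies** → **Point-based models**; **Shape analysis**.

Additional Key Words and Phrases: multi-scan registration, uncertainty quantification, synchronization, lower bounds, Kakeya sets

## 1 INTRODUCTION

Huang, Liang, and Huang [2020] derived first-order pose covariances for two formulations of multi-scan registration. Joint pairwise registration (JPR) minimizes distances between overlapping scans. Simultaneous registration and reconstruction (SRAR) minimizes distances to a latent surface. SRAR was consistently more accurate in their experiments, which they attributed to the noisy normals used by JPR. They also proved that adding scans never increases the covariance of SRAR. Their work leaves open how large the gap can be, and whether better use of the pairwise registrations can close it.

In this paper, we answer both questions for a gap that persists with exact normals. Its cause is reuse of data: a sample of a point seen by $m$ scans enters $m-1$ pairwise registrations. Our lower bounds apply to every algorithm that receives the relative poses of all overlapping pairs, even one that knows their exact joint covariance.

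The key idea is to look for a small perturbation of the scans that makes every pairwise registration agree exactly with a wrong set of poses. The resulting pose graph has no residual on any edge, so no synchronization method can detect the drift. The size of the smallest such perturbation determines the optimal covariance. We bound this size through a maximal function over the overlaps within a single scan. This connects sequential scanning to Hardy's inequality, and strip scanning to the Kakeya problem.

All results concern the linearized model of Section 4.1 and unweighted pairwise registration. Our contributions are as follows:

- We determine the exact worst-case loss of JPR, and show that no synchronization method improves on it. We also show that adding scans can multiply a JPR covariance by the same factor.
- We give a reweighted pose graph whose covariance is within a factor 16 of SRAR whenever each point is seen by consecutive scans.
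- For crossing strips over a polynomial terrain, we prove matching upper and lower bounds of order $\log N$. The lower bound holds for all six degrees of freedom of one scan.

## 2 RELATED WORKS

### 2.1 Pairwise and Joint Registration

Combining pairwise registrations in a pose graph goes back at least to [Lu and Milios 1997; Pulli 1999]. Information bounds for synchronization, such as [Boumal et al. 2014], typically assume independent errors on the edges. Mourikis and Roumeliotis [2006] showed how to filter consecutive relative poses that are correlated through shared measurements. Aguerrebere et al. [2016] derived bounds for jointly aligning shifted copies of one image.

Liu et al. [2023] argue qualitatively that the two-stage approach limits accuracy. Palanisamy et al. [2026] ask whether dense pose graphs reach the accuracy of bundle adjustment, and report a negative experience with images. We know of no earlier sharp worst-case comparison between joint registration and the best use of pairwise outputs.

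### 2.2 Efficiency of Weighted Least Squares

The upper bound in Theorem 1 is an instance of the matrix Kantorovich inequality [Bloomfield and Watson 1975; Marshall and Olkin 1990]. What is new there is that the constant also binds every synchronization method.

Dividing pairwise terms by the number of simultaneous observers is also a known device. It appears in Procrustes analysis [Gower 1975], satellite geodesy [Craymer and Beck 1992], and rank aggregation [Khetan and Oh 2016]. We apply it after each overlap has been reduced to six numbers, when it no longer reproduces the joint estimate.

### 2.3 Maximal Functions

The arrangement of lines in Theorem 4 is Keich's [1999] version of the Besicovitch construction. We use it in the manner of Fefferman [1971]: the strips overlap heavily in one place and are disjoint in another. Lemma 1 is a form of the single-scale bound of Katz [1999b], which extends Córdoba [1977]. We include a proof by the standard $TT^*$ method. The proof of Theorem 2 is a Hardy inequality for nested least-squares fits, in the spirit of recursive residuals [Brown et al. 1975] and matrix-weighted embedding theorems [Culiuc and Treil 2019].

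## 3 OVERVIEW

Section 4 sets up the model and gives one tool for lower bounds and one for upper bounds. Sections 5, 6, and 7 apply them to arbitrary visibility, sequential scanning, and terrain scanning. Complete proofs are in Appendices A to D.

## 4 UNCERTAINTY QUANTIFICATION FOR SYNCHRONIZATION

### 4.1 Noise Model

A *scene* consists of a set $\Omega$ of surfels with a measure $\mu$, and footprints $S_1,\dots,S_N\subset\Omega$. The measure either counts finitely many surfels or is a sampling density. A surfel $p$ with position $\boldsymbol p$ and unit normal $\boldsymbol n$ carries the vector $h(p)=(\boldsymbol n;\boldsymbol p\times\boldsymbol n)\in\mathbb R^6$, which we assume is square integrable on the footprints.

Write $S_{ij}=S_i\cap S_j$, and let the *multiplicity* $k(p)$ be the number of scans that see $p$. Surfels with $k(p)=1$ play no role. Scan $i$ records the normal displacements

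$$y_i(p)=h(p)^Tx_i+d(p)+\sigma\xi_i(p),\qquad p\in S_i. \tag{1}$$

Here $x_i\in\mathbb R^6$ is the pose deviation, $x_1=0$, and $d$ is the unknown offset of the surface. The $\xi_i(p)$ are independent standard Gaussians, or white noise when $\mu$ is a density. All covariances scale with $\sigma^2$, so we set $\sigma=1$.

This is the first-order form of the model of Huang et al. [2020] when all samples of a surfel share one ground-truth position. In that case noise in the normals has no first-order effect, and the tilt of a latent plane is redundant with its offset. We use all overlapping pairs and all correspondences.

Let $\mathcal H=\bigoplus_iL^2(S_i,\mu)$. An estimator whose error is $L\xi$, for a bounded linear map $L$ on $\mathcal H$, has covariance $LL^*$. For white noise, least-squares estimators are defined by their normal equations.

### 4.2 Formulations

Define $G:\mathbb R^{6(N-1)}\to\mathcal H$ by $(Gx)_i(p)=h(p)^T(x_i-\bar x(p))$, where $\bar x(p)$ averages $x_j$ over the scans that see $p$. Let $W$ be multiplication by $k(p)$. For any $k$ numbers with mean $\bar a$,

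$$\sum_{i<j}(a_i-a_j)^2=k\sum_i(a_i-\bar a)^2. \tag{2}$$

**SRAR** fits $x$ and $d$ to (1) by least squares. Its covariance is $C_{\rm SRAR}=F^{-1}$, where $F=G^*G$. By (2),

$$x^TFx=\sum_{i<j}\int_{S_{ij}}\frac{(h^T(x_i-x_j))^2}{k}\,d\mu. \tag{3}$$

We assume throughout that $F\succ0$.

**JPR** minimizes $\sum_{i<j}\int_{S_{ij}}(y_i-y_j-h^T(x_i-x_j))^2d\mu$. By (2), this is SRAR with weights $k(p)$, so

$$C_{\rm JPR}=A^{-1}BA^{-1},\qquad A=G^*WG,\qquad B=G^*W^2G. \tag{4}$$

**Synchronization** starts from the pairwise registrations

$$z_{ij}=H_{ij}^{+}\int_{S_{ij}}h\,(y_i-y_j)\,d\mu,\qquad H_{ij}=\int_{S_{ij}}hh^Td\mu,$$

where $+$ denotes the pseudo-inverse. Equivalently, $h^Tz_{ij}=P_{ij}(y_i-y_j)$, where $P_{ij}$ is the orthogonal projection of $L^2(S_{ij})$ onto $\{h^T\beta:\beta\in\mathbb R^6\}$.

A *synchronization method* is any estimator of $x$ that depends only on the $z_{ij}$ and the scene. It may be nonlinear or biased. JPR is one such method, since it coincides with the pose graph whose edge information matrices are $H_{ij}$.

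We write $C^{(i)}$ for the $6\times6$ diagonal block of a covariance $C$ that belongs to scan $i$.

### 4.3 Lower and Upper Bounds

**Definition 1.** A vector $\eta\in\mathcal H$ is a *phantom* of $x$ if $P_{ij}(\eta_i-\eta_j)=h^T(x_i-x_j)$ on $S_{ij}$ for all $i<j$.

Adding a phantom of $x$ to the data changes every pairwise output exactly as moving the scans by $x$ would.

**Proposition 1.** *There is a matrix $J\succ0$ such that*

$$x^TJx=\min\{\|\eta\|^2:\eta\text{ is a phantom of }x\}.$$

*Put $C_{\rm SYNC}=J^{-1}$. Some linear unbiased synchronization method has covariance $C_{\rm SYNC}$. Every synchronization method $\hat x$ satisfies, for every vector $c$,*

$$\sup_xE\big[(c^T(\hat x-x))^2\big]\ge c^TC_{\rm SYNC}\,c.$$

*Moreover, $C_{\rm SRAR}\preceq C_{\rm SYNC}\preceq C_{\rm JPR}$.*

*Proof.* See Appendix A.1. □

The *price* of a scene is the least $\lambda$ with $C_{\rm SYNC}\preceq\lambda C_{\rm SRAR}$. Our upper bounds on the price for structured visibility all come from the following method.

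> **ALGORITHM 1:** Multiplicity-weighted pose graph (MPG).
>
> **Input:** The scene and the pairwise registrations $z_{ij}$.
>
> **Step 1:** Compute $F_{ij}=\int_{S_{ij}}k^{-1}hh^Td\mu$ for each overlapping pair.
>
> **Step 2:** Return the minimizer of $\sum_{i<j}(z_{ij}-x_i+x_j)^TF_{ij}(z_{ij}-x_i+x_j)$ with $x_1=0$.

**Proposition 2.** *MPG is unbiased, and $C_{\rm SYNC}\preceq C_{\rm MPG}\preceq2\Gamma\,C_{\rm SRAR}$, where*

$$\Gamma=\max_i\ \sup_{\|g\|_{L^2(S_i)}=1}\ \sum_{j\ne i}\int_{S_{ij}}\frac{(P_{ij}g)^2}{k}\,d\mu. \tag{5}$$

*Proof.* See Appendix A.2. □

Each term in the maximum involves the overlaps of only one scan. The bound therefore does not depend on the diameter or the condition number of the pose graph.

**Remark 1.** If the weights $1/k(p)$ are applied to individual correspondences *before* each pair is registered, then (2) shows that SRAR is recovered exactly. The price measures what is lost when a pair is registered without reference to the other scans.

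## 5 ARBITRARY VISIBILITY

Put $\kappa(m)=(m+2)^2/(8m)$. For example, $\kappa(2)=1$ and $\kappa(50)=6.76$.

**Theorem 1.** *Let $m\ge2$.*

1. *Every scene with multiplicity at most $m$ satisfies $C_{\rm JPR}\preceq\kappa(m)\,C_{\rm SRAR}$.*
2. *There is a finite scene with $m$ scans in which $C_{\rm SYNC}=C_{\rm JPR}=\kappa(m)\,C_{\rm SRAR}$.*

*Proof.* See Appendix B.1. □

The scene in part 2 has one patch seen by all scans, and a private copy of that patch for each pair. The equality holds between whole matrices. It thus applies to the diagonal blocks, the leading eigenvalues, and the trace score used by Huang et al. [2020].

**Remark 2.** In this scene a pair of scans cannot tell its private patch from the shared one. The lower bound holds for every pairwise front end that is linear in $y_i-y_j$ and treats the two patches alike, whatever the dimension of its output (Appendix B.1).

The next result shows that the monotonicity theorem of Huang et al. [2020, Theorem 1] does not extend to JPR.

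**Proposition 3.** *Suppose $S_1=S_2$ and $S_3=\dots=S_m=U\subset S_1$. Put $H_0=\int_Uhh^Td\mu\succ0$ and $H_1=\int_{S_1\setminus U}hh^Td\mu$. Then*

$$C^{(2)}_{\rm SRAR}=2(H_0+H_1)^{-1},\qquad C^{(2)}_{\rm JPR}=2(mH_0+2H_1)^{-1}(m^2H_0+4H_1)(mH_0+2H_1)^{-1}.$$

*If $H_1=\frac m2H_0$, then adding scans $3,\dots,m$ to the first two multiplies $C^{(2)}_{\rm JPR}$ by exactly $\kappa(m)$.*

*Proof.* See Appendix B.2. □

## 6 SEQUENTIAL SCANNING

Call a scene *sequential* if the scans that see any given surfel have consecutive indices. This describes a moving sensor that never returns to a point after losing sight of it.

The scene of Proposition 3 is sequential, so JPR can still lose the full factor $\kappa(m)$. Here, however, the pairwise outputs retain a constant fraction of the information.

**Theorem 2.** *Every sequential scene satisfies*

$$C_{\rm SRAR}\preceq C_{\rm MPG}\preceq16\,C_{\rm SRAR}.$$

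*Proof.* See Appendix C. □

The constant is independent of the surface, the sampling, and the number of scans. Individual pairs may be degenerate. The SRAR covariance therefore predicts every standard deviation of MPG to within a factor of four.

**Remark 3.** Allowing one return visit per surfel destroys the bound. In the scene of Theorem 1(2), each surfel is seen during at most two runs of consecutive scans, and the price is $\kappa(m)$.

## 7 TERRAIN SCANNING

The scene of Theorem 1 has contrived visibility. We now show that the price is unbounded even for parallelogram footprints on a fixed smooth surface.

### 7.1 Formulation

Let the surface be the graph of a polynomial $f(u,v)$, and identify surfels with points of the $(u,v)$-plane. Put

$$\nu=(-f_u,-f_v,1),\qquad q=(\nu;\ (u,v,f)\times\nu),$$

so that $h=q/|\nu|$. The entries of $q$ are polynomials of degree at most some $D$. We assume they are linearly independent, so that the surface cannot slide along itself. An example is $f=u^2+2v^2$.

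Write $d\mu=\rho\,du\,dv$ and $\omega=\rho/|\nu|^2$, and assume $\Lambda^{-1}\le\omega\le\Lambda$ on the footprints. We call such a surface a *terrain*. The case $\omega\equiv1$ corresponds to uniform horizontal sampling with identically distributed noise in the heights.

Footprints are compact convex sets, and overlaps of zero area are ignored. We distinguish two special cases:

- In a *frame survey*, each footprint is a rectangle of aspect ratio at most $R$, with any position, size, and orientation.
- In a *strip survey*, each footprint is a parallelogram, and each overlap $S_{ij}$ meets two opposite sides of $S_i$ and two opposite sides of $S_j$. Flight lines of different widths that cross completely are an example.

### 7.2 Upper and Lower Bounds

**Theorem 3.** *On a terrain, $C_{\rm MPG}\preceq\lambda\,C_{\rm SRAR}$, where*

1. *$\lambda=O(R^2)$ for frame surveys;*
2. *$\lambda=O(\log N)$ for strip surveys;*
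3. *$\lambda=O(\log^2N)$ for arbitrary convex footprints.*

*The implied constants depend only on $D$ and $\Lambda$.*

*Proof.* See Appendix D.2. □

No synchronization method can improve the order of the second bound.

**Theorem 4.** *On every terrain with $\omega\equiv1$, and for every $n\ge1$, there is a strip survey with $N=2^n+2$ scans such that*

$$C^{(2)}_{\rm SYNC}\succeq c\,n\,C^{(2)}_{\rm SRAR},$$

*where $c>0$ depends only on $D$.*

*Proof.* See Appendix D.3. □

The survey consists of two wide scans joined by $2^n$ thin strips. Inside the second wide scan, the strips first pass through a set of area $O(1/n)$ and then separate to cover area 1. SRAR uses the separated parts to fix the pose of that scan. Each pairwise registration instead pools the data along its whole strip. Hence one perturbation of the wide scan, supported on the small set, misleads all $2^n$ registrations in the same way.

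JPR does much worse than MPG in both kinds of survey.

**Proposition 4.** *On every terrain with $\omega\equiv1$, and for every $m\ge3$, there are a frame survey with $R=1$ and a strip survey, each with $m$ scans, in which $C_{\rm JPR}\preceq\lambda C_{\rm SRAR}$ implies $\lambda\ge cm$. Here $c>0$ depends only on $D$.*

*Proof.* See Appendix D.4. □

## 8 CONCLUSIONS AND FUTURE WORK

We have quantified the first-order gap between pairwise and simultaneous registration. For arbitrary visibility, JPR already has the best possible worst-case guarantee among synchronization methods. For sequential scenes and for frame surveys of a terrain, changing the edge weights reduces a loss of order $m$ to a constant. For strip surveys, the same change achieves the optimal order $\log N$.

Several questions remain. For general convex footprints, our bounds $\log N$ and $\log^2N$ do not match. We do not claim that the constant 16 is optimal. Finally, our analysis does not cover wrong correspondences, higher-order effects of the noise, or the estimation of plane tilts from spatially spread samples.

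## A PROOFS OF PROPOSITIONS IN SECTION 4

### A.1 Proof of Proposition 1

For $i<j$ and $\beta\in\mathbb R^6$, let $\phi^{ij,\beta}\in\mathcal H$ have $i$-th component $1_{S_{ij}}h^T\beta$, $j$-th component $-1_{S_{ij}}h^T\beta$, and all other components zero. Let $V$ be the span of these vectors, and let $\Pi$ be the orthogonal projection onto $V$.

Knowing all $z_{ij}$ is equivalent to knowing all $\langle\phi^{ij,\beta},y\rangle$, and hence to knowing $\Pi y$. A function common to all scans cancels in these inner products. Therefore

$$\Pi y=\Pi Gx+\Pi\xi,$$

where $\Pi\xi$ is a standard Gaussian in the finite-dimensional space $V$. The information matrix of this linear model is $J=G^*\Pi G\preceq F$.

Since $(Gx)_i-(Gx)_j=h^T(x_i-x_j)$ on $S_{ij}$, a vector $\eta$ is a phantom of $x$ exactly when $\Pi\eta=\Pi Gx$. The least squared norm of a phantom is thus $\|\Pi Gx\|^2=x^TJx$. If this is zero, then $h^T(x_i-x_j)=0$ almost everywhere on every overlap, and (3) gives $x=0$. So $J\succ0$.

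Least squares applied to $\Pi y$ is unbiased with covariance $J^{-1}$. Under the prior $x\sim\mathcal N(0,\tau I)$, the Bayes risk for $c^Tx$ is $c^T(J+\tau^{-1}I)^{-1}c$. This bounds the worst-case risk of every method from below, and we let $\tau\to\infty$.

Finally, $WGx=\sum_{i<j}\phi^{ij,x_i-x_j}$ lies in $V$ for all $x$. The JPR estimate $A^{-1}G^*Wy$ is therefore an unbiased function of $\Pi y$, which gives $C_{\rm JPR}\succeq J^{-1}$. □

### A.2 Proof of Proposition 2

Let $\mathcal K=\bigoplus_{i<j}L^2(S_{ij},k^{-1}d\mu)$, and put $\Delta x=(h^T(x_i-x_j))_{i<j}\in\mathcal K$. By (3), $\|\Delta x\|_{\mathcal K}^2=x^TFx$.

MPG projects the vector

$$(h^Tz_{ij})_{i<j}=\Delta x+(P_{ij}(\xi_i-\xi_j))_{i<j}$$

orthogonally onto the range of $\Delta$. It is therefore unbiased, so $C_{\rm MPG}\succeq C_{\rm SYNC}$. Its error is $L\xi$, where $\Delta L\eta$ is the projection of $(P_{ij}(\eta_i-\eta_j))_{i<j}$. For $\eta\in\mathcal H$,

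$$\|F^{1/2}L\eta\|^2\le\sum_{i<j}\int_{S_{ij}}\frac{(P_{ij}\eta_i-P_{ij}\eta_j)^2}{k}\,d\mu\le2\sum_i\sum_{j\ne i}\int_{S_{ij}}\frac{(P_{ij}\eta_i)^2}{k}\,d\mu\le2\Gamma\|\eta\|^2.$$

Hence $F^{1/2}LL^*F^{1/2}\preceq2\Gamma I$. □

## B PROOFS OF PROPOSITIONS AND THEOREMS IN SECTION 5

### B.1 Proof of Theorem 1

*Part 1.* Wherever $Gx$ is nonzero we have $2\le k\le m$, so $k^2\le(m+2)k-2m$. Thus $B\preceq(m+2)A-2mF$. With $t=(m+2)/(4m)$, equation (4) gives

$$\begin{aligned}\kappa(m)F^{-1}-C_{\rm JPR}&\succeq\kappa(m)F^{-1}-(m+2)A^{-1}+2mA^{-1}FA^{-1}\\&=2m\,(tF^{-1}-A^{-1})\,F\,(tF^{-1}-A^{-1})\succeq0.\end{aligned}$$

*Part 2.* Fix a finite patch of surfels with $H_0=\sum hh^T\succ0$. The scene contains one copy of the patch seen by all $m$ scans. For each pair $i<j$, it contains one more copy seen only by $i$ and $j$. All copies carry the same vectors $h$.

Given $x$, let $\bar x$ be the mean of $x_1,\dots,x_m$, and put $Q=\sum_i(x_i-\bar x)^TH_0(x_i-\bar x)$. By (2),

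$$\sum_{i<j}(x_i-x_j)^TH_0(x_i-x_j)=mQ.$$

In (3), the shared copy contributes $Q$ and the private copies contribute $mQ/2$. So $x^TFx=(m+2)Q/2$.

Put $\alpha=2m/(m+2)$ and $\gamma=4/(m+2)$, so that $\alpha+\gamma=2$. Define

$$\eta_i=\begin{cases}\alpha\,h^T(x_i-\bar x)&\text{on the shared copy},\\ \tfrac\gamma2\,h^T(x_i-x_j)&\text{on the private copy of }\{i,j\}.\end{cases}$$

On the two copies that form $S_{ij}$, the difference $\eta_i-\eta_j$ equals $\alpha h^T(x_i-x_j)$ and $\gamma h^T(x_i-x_j)$, respectively. Its least-squares fit is $h^T(x_i-x_j)$, so $\eta$ is a phantom of $x$. Hence

$$x^TJx\le\|\eta\|^2=\Big(\alpha^2+\frac{m\gamma^2}{2}\Big)Q=\frac{4m}{m+2}\,Q=\frac{x^TFx}{\kappa(m)}.$$

This gives $C_{\rm SYNC}\succeq\kappa(m)C_{\rm SRAR}$. Part 1 and Proposition 1 then force both equalities. □

For Remark 2, a linear function of $y_i-y_j$ that is invariant under exchanging the two copies depends only on their surfel-by-surfel sum. This sum is $2h^T(x_i-x_j)$ for both $\eta$ and $Gx$. So $\Pi\eta=\Pi Gx$ still holds when $V$ is spanned by the functionals of such a front end, and the same bound follows.

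### B.2 Proof of Proposition 3

Let $w=1$ for SRAR and $w=k$ for JPR. Put $r_i=y_i-h^T\hat x_i$, and let $\bar r(p)$ be the mean of the $r_i(p)$ over the scans that see $p$. The normal equations are

$$\int_{S_i}w\,h\,(r_i-\bar r)\,d\mu=0,\qquad i\ge2.$$

The left sides sum to zero over all $i\ge1$, so the equation also holds for $i=1$. Subtracting it from the equation for $i=2$ gives

$$\int_{S_1}w\,h\,(y_2-y_1-h^T\hat x_2)\,d\mu=0.$$

The noise in $y_2-y_1$ has variance 2, and $k$ equals $m$ on $U$ and 2 on $S_1\setminus U$. Both formulas follow.

For $H_1=\frac m2H_0$, they give $C^{(2)}_{\rm SRAR}=\frac{4}{m+2}H_0^{-1}$ and $C^{(2)}_{\rm JPR}=\frac{m+2}{2m}H_0^{-1}$. The ratio is $\kappa(m)$. With only the first two scans the weights are constant, and JPR has covariance $2(H_0+H_1)^{-1}=\frac{4}{m+2}H_0^{-1}$. □

## C PROOF OF THE THEOREM IN SECTION 6

By Propositions 1 and 2, it suffices to show $\Gamma\le8$. Fix $i$ and $g\in L^2(S_i)$. We show that the terms of (5) with $j>i$ sum to at most $4\|g\|^2$. The terms with $j<i$ are symmetric.

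For $t\ge1$, put $U_t=S_i\cap S_{i+t}$, with $U_t=\emptyset$ when $i+t>N$. Since the scene is sequential, $U_1\supset U_2\supset\cdots$. Let $g_t$ be the least-squares fit of $g$ on $U_t$ by a function $h^T\beta$, and put

$$r_t=\|g-g_t\|_{U_t}^2,\qquad e_t=\|g\|_{U_t}^2+r_t.$$

Here $\|\cdot\|_U$ is the norm of $L^2(U,\mu)$.

For $s<t$, the restriction of $g_s$ to $U_t$ is a candidate fit there. Hence $r_s\ge\|g-g_s\|^2_{U_s\setminus U_t}+r_t$, and

$$\|g_s\|^2_{U_s\setminus U_t}\le2\|g\|^2_{U_s\setminus U_t}+2\|g-g_s\|^2_{U_s\setminus U_t}\le2(e_s-e_t). \tag{6}$$

In particular, $e_t$ is nonincreasing. It vanishes for large $t$, and $e_1\le2\|g\|^2$.

For $p\in U_s$, let $\tau$ be the largest $t$ with $p\in U_t$. Scans $i,\dots,i+\tau$ all see $p$, so

$$\frac1{k(p)}\le\frac1{\tau+1}=\sum_{t>s}\frac{1[p\notin U_t]}{t(t+1)}. \tag{7}$$

Combine (6) and (7), and write $e_s-e_t=\sum_{s\le l<t}(e_l-e_{l+1})$. This gives

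$$\sum_{s\ge1}\int_{U_s}\frac{g_s^2}{k}\,d\mu\le2\sum_{1\le s<t}\frac{e_s-e_t}{t(t+1)}=2\sum_{l\ge1}(e_l-e_{l+1})\frac{l}{l+1}\le2e_1\le4\|g\|^2.\qquad\square$$

## D PROOFS OF PROPOSITIONS AND THEOREMS IN SECTION 7

### D.1 Notations and Key Lemma

Multiplication by $\sqrt\rho$ is an isometry from $L^2(\mu)$ to $L^2(du\,dv)$. We may therefore take $\mu$ to be area and $h=\sqrt\omega\,q$. We write $|E|$ for the area of $E$ and $\operatorname{avg}_E$ for the mean over $E$.

We use the following inequality of Brudnyi and Ganzburg [1973]. If $K\subset\mathbb R^2$ is a convex body, $E\subset K$ has positive area, and $\psi$ is a polynomial of degree at most $D$, then

$$\sup_K|\psi|\le(8|K|/|E|)^D\sup_E|\psi|.$$

Apply this to the part of $E$ on which $\psi^2\le2\operatorname{avg}_E\psi^2$, which has area at least $|E|/2$. We obtain

$$\sup_K\psi^2\le2\,(16|K|/|E|)^{2D}\operatorname{avg}_E\psi^2. \tag{8}$$

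Let $c_D=2\cdot16^{2D}$ be the constant for $E=K$.

**Lemma 1.** *Let $Q_j=\{(u,v):0\le v\le1,\ |u-b_j-a_jv|\le w_j\}$ with $w_j>0$, for $1\le j\le n$. Then*

$$\Big\|\max_j1_{Q_j}\operatorname{avg}_{Q_j}|g|\Big\|_2^2=O(\log2n)\,\|g\|_2^2,$$

*with an absolute constant.*

*Proof.* It suffices to bound $Tg=\sum_j1_{E_j}\operatorname{avg}_{Q_j}g$ uniformly over disjoint measurable sets $E_j\subset Q_j$. On $E_j\times E_l$, the kernel of $TT^*$ equals

$$\theta_{jl}=\frac{|Q_j\cap Q_l|}{|Q_j||Q_l|}.$$

The terms with $j=l$ form a block-diagonal operator of norm at most 1.

Sort the indices by slope $a_j$ and bisect the list recursively. Each pair $j\ne l$ is separated at exactly one node. There are $\lceil\log_2n\rceil$ levels, and nodes on the same level involve disjoint sets $E_j$. So it suffices to show that the pairs separated at one node contribute an operator of norm $O(1)$.

Choose $\alpha$ between the slopes of the two halves. Put $\delta_j=w_j+|a_j-\alpha|$ and $s(u,v)=u-\alpha v$. We have $|Q_j|=2w_j$ and

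$$|Q_j\cap Q_l|\le\min\{2w_j,\ 2w_l,\ 4w_jw_l/|a_j-a_l|\}.$$

For a separated pair, it follows that

$$\theta_{jl}(\delta_j+\delta_l)=\theta_{jl}(w_j+w_l+|a_j-a_l|)\le2.$$

On $Q_j$, the function $s$ ranges over an interval of length at most $2\delta_j$. So if $\theta_{jl}\ne0$, $p\in E_j$, and $p'\in E_l$, then $|s(p)-s(p')|\le4\max(\delta_j,\delta_l)$. The kernel at this node is therefore at most $\Theta(p,p')+\Theta(p',p)$, where

$$\Theta(p,p')=\frac2{\delta_j}\,1\big[|s(p)-s(p')|\le4\delta_j\big]\quad\text{for }p\in E_j.$$

Put $\bar g(s)=\int_0^1|g(s+\alpha v,v)|\,dv$, so that $\|\bar g\|_2\le\|g\|_2$. The operator with kernel $\Theta$ is bounded pointwise by $16\,(M\bar g)(s(p))$, where $M$ is the one-dimensional Hardy–Littlewood maximal operator. Since $M$ is bounded on $L^2(\mathbb R)$, this operator has norm $O(1)$ on $L^2(\mathbb R\times[0,1])$. □

### D.2 Proof of Theorem 3

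Let $K=S_{ij}$, and write $P_{ij}g=\sqrt\omega\,\psi$ with $\psi$ a polynomial of degree at most $D$. By (8) and orthogonality,

$$\frac{|K|}{\Lambda c_D}\sup_K\psi^2\le\int_K\omega\psi^2=\int_K\sqrt\omega\,\psi g\le\sqrt\Lambda\,\sup_K|\psi|\int_K|g|.$$

Hence $|P_{ij}g|\le c_D\Lambda^2\operatorname{avg}_K|g|$ on $K$. Each point $p$ lies in fewer than $k(p)$ of the overlaps of scan $i$, so (5) gives

$$\Gamma\le c_D^2\Lambda^4\max_i\|\mathcal M_i\|^2,\qquad\mathcal M_ig=\max_{j\ne i}1_{S_{ij}}\operatorname{avg}_{S_{ij}}|g|.$$

By Proposition 2, it remains to bound the $L^2$ operator norm $\|\mathcal M_i\|$. We use an elementary fact: the area of a convex set is at least half its diameter times its width perpendicular to that diameter.

*Frame surveys.* Let $Z\subset S_i$ be the bounding box of $K$ with sides parallel to those of $S_i$, and let its side lengths be $a\ge b$. The centroid of $K$ is at distance at least $b/3$ from the boundary of $Z$.

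Shrink $S_j$ about this centroid until its diameter is $b/3$. The result lies in $S_j\cap Z\subset K$, and its width in every direction is at least $b/(3\sqrt2R)$. Since $K$ has diameter at least $a$, we get $|K|\ge ab/(9R)$.

Thus $\mathcal M_i$ is at most $9R$ times the maximal operator over axis-parallel rectangles. That operator is bounded on $L^2$, because it is dominated by the composition of two Hardy–Littlewood operators.

*Strip surveys.* An affine change of variables makes $S_i=[0,1]^2$ and does not change $\|\mathcal M_i\|$. By symmetry, it suffices to treat the overlaps $K$ that meet the top and bottom sides.

Such a $K$ contains a segment $\{u=b+av,\ 0\le v\le1\}$. Let $w$ be the length of its longest horizontal chord. By convexity, $|K|\ge w/2$. Moreover, $K$ lies in the parallelogram $\{0\le v\le1,\ |u-b-av|\le w\}$, whose area is $2w\le4|K|$. Lemma 1 gives $\|\mathcal M_i\|^2=O(\log N)$.

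*Convex footprints.* Each overlap lies in a rectangle of at most twice its area. These rectangles have sides in fewer than $N$ directions, counting one side of each. Katz [1999a] proved that the maximal operator over all rectangles with a side in one of $N$ given directions has norm $O(\log N)$ on $L^2(\mathbb R^2)$. Hence $\|\mathcal M_i\|^2=O(\log^2N)$. □

### D.3 Proof of Theorem 4

**The survey.** For $\epsilon\in\{0,1\}^n$, put

$$\ell_\epsilon(u)=\sum_{r=1}^n\epsilon_r2^{-r}\Big(u-\frac rn\Big),\qquad T_\epsilon=\{(u,v):u_0\le u\le5,\ 0\le v-\ell_\epsilon(u)\le2^{-n}\}.$$

The footprints are $S_1=[4,5]\times[-6,6]$, $S_2=[0,3]\times[-6,6]$, and the $2^n$ strips $T_\epsilon$. We choose $u_0<0$ below. Write $T_\epsilon[a,b]$ for the part of $T_\epsilon$ with $a\le u\le b$. Every $T_\epsilon[0,5]$ lies in the box $Z=[0,5]\times[-6,6]$.

*The strips separate for $u\ge2$.* Suppose $\epsilon$ and $\epsilon'$ first differ at digit $r$, with $\epsilon_r=1$. For $u\ge2$,

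$$\ell_\epsilon(u)-\ell_{\epsilon'}(u)\ge\Big(2^{-r}-\sum_{r<l\le n}2^{-l}\Big)\Big(u-\frac rn\Big)\ge2^{-n}(u-1).$$

So the strips have disjoint interiors there.

The slopes are distinct, so any two of the corresponding infinite strips meet in a bounded parallelogram inside $\{u\le2\}$. Choose $u_0$ to the left of all these parallelograms. Every overlap then meets two opposite sides of both its footprints, and we have a strip survey. Its overlap graph is connected and each overlap has $H_{ij}\succ0$, so $F\succ0$.

*The strips are compressed for $0\le u\le1$.* Let $E=\bigcup_\epsilon T_\epsilon[0,1]$. Suppose $r/n\le u\le(r+1)/n$ with $0\le r<n$. Once the first $r$ digits are fixed, $\ell_\epsilon(u)$ ranges over an interval of length at most

$$\sum_{l>r}2^{-l}\,\frac{l-r}{n}\le\frac{2^{1-r}}n.$$

There are $2^r$ choices of these digits, so the section of $E$ at $u$ has length at most $2/n+2^{r-n}$. Integrating over $u$ gives

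$$|E|\le3/n. \tag{9}$$

Now fix $a\in\mathbb R^6$, and put $\psi=q^Ta$ and $\|\psi\|_\infty=\sup_Z|\psi|$. By the Schur complement formula,

$$a^T\big(C^{(2)}_{\rm SRAR}\big)^{-1}a=\min_{x:\,x_2=a}x^TFx,\qquad a^T\big(C^{(2)}_{\rm SYNC}\big)^{-1}a=\min_{x:\,x_2=a}x^TJx. \tag{10}$$

The positive constants $c_1,c_2,c_3$ below depend only on $D$.

**A small phantom.** By the Riesz representation theorem, there is a polynomial $\varphi$ such that

$$\int_0^1\varphi(u)\chi(u)\,du=\int_0^3\chi(u)\,du$$

for all univariate polynomials $\chi$ of degree at most $2D$. Let $x_2=a$, and let all other poses be zero. Put $\eta_2=\varphi(u)\,1_E\,\psi$, and let all other components of $\eta$ be zero.

For $\beta\in\mathbb R^6$, the function

$$\chi(u)=\int_0^{2^{-n}}(\psi\,q^T\beta)\big(u,\ell_\epsilon(u)+t\big)\,dt$$

is a polynomial of degree at most $2D$. On $T_\epsilon[0,3]$, the set $E$ coincides with $T_\epsilon[0,1]$. Therefore

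$$\int_{T_\epsilon[0,3]}\eta_2\,q^T\beta=\int_0^1\varphi\chi=\int_0^3\chi=\int_{T_\epsilon[0,3]}\psi\,q^T\beta.$$

So the least-squares fit of $\eta_2$ on each overlap $S_2\cap T_\epsilon$ is exactly $\psi$. For every other overlapping pair, both sides of the condition in Definition 1 vanish. Thus $\eta$ is a phantom of $x$. By (9) and (10),

$$a^T\big(C^{(2)}_{\rm SYNC}\big)^{-1}a\le\|\eta\|^2\le\frac{c_1}{n}\|\psi\|_\infty^2. \tag{11}$$

**The information of SRAR.** Take any $x$ with $x_2=a$. Let $x_\epsilon$ be the pose of strip $T_\epsilon$, and put $\psi_\epsilon=q^Tx_\epsilon$. Almost every point of $T_\epsilon[2,3]$ and $T_\epsilon[4,5]$ has multiplicity 2. Since $x_1=0$, equation (3) gives

$$x^TFx\ge\frac12\sum_\epsilon\Big(\int_{T_\epsilon[2,3]}(\psi-\psi_\epsilon)^2+\int_{T_\epsilon[4,5]}\psi_\epsilon^2\Big).$$

Apply (8) to the subset $T_\epsilon[4,5]$ of the convex set $T_\epsilon[2,5]$. This gives

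$$\int_{T_\epsilon[2,3]}\psi_\epsilon^2\le c_2\int_{T_\epsilon[4,5]}\psi_\epsilon^2$$

with $c_2\ge1$. Since $\psi^2\le2(\psi-\psi_\epsilon)^2+2\psi_\epsilon^2$, we obtain

$$x^TFx\ge\frac1{4c_2}\int_{E'}\psi^2,\qquad E'=\bigcup_\epsilon T_\epsilon[2,3].$$

The set $E'\subset Z$ has area 1, and $|Z|=60$. A second application of (8), together with (10), yields

$$a^T\big(C^{(2)}_{\rm SRAR}\big)^{-1}a\ge c_3\|\psi\|_\infty^2. \tag{12}$$

Inequalities (11) and (12) hold for all $a$. Hence

$$\big(C^{(2)}_{\rm SYNC}\big)^{-1}\preceq\frac{c_1}{c_3n}\big(C^{(2)}_{\rm SRAR}\big)^{-1},$$

and inverting proves the theorem. □

### D.4 Proof of Proposition 4

Apply Proposition 3 with $S_1=S_2=[0,1]^2$. Take $U=[0,m^{-1/2}]^2$ for the frame survey, and $U=[0,1]\times[0,1/m]$ for the strip survey. In both cases $|U|=1/m$. Put

$$H=H_0+H_1,\qquad A'=mH_0+2H_1,\qquad B'=m^2H_0+4H_1.$$

By (8), $mH_0\preceq c_DH$, so $A'\preceq(c_D+2)H$. If $C_{\rm JPR}\preceq\lambda C_{\rm SRAR}$, then comparing the blocks of scan 2 gives

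$$B'\preceq\lambda A'H^{-1}A'\preceq\lambda(c_D+2)^2H.$$

Let $a$ be the unit vertical translation, for which $q^Ta\equiv1$. Then $a^THa=1$ and $a^TB'a\ge m$. Hence $\lambda\ge m/(c_D+2)^2$. □
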